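\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\title{Provable Catastrophic Overfitting with Two Layers\\ and Tempered Overfitting with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that depth can decide the type of overfitting of a neural network. We consider threshold networks with binary weights that interpolate $N$ examples, and construct a task that two-layer networks both represent and learn from clean labels. Once labels are flipped at any constant rate $\eps$, \emph{every} two-layer interpolator with at most $N^{1+c}$ weights has test error tending to $1/2$. This includes the smallest interpolator and randomly sampled ones. With three layers, the smallest interpolator and a random interpolator both have test error tending to $2\eps(1-\eps)$. The positive result holds for any narrow teacher network, with one layer more than the teacher, whenever enough input bits are independent and unbiased. Earlier guarantees for these learning rules required sixteen layers.
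\end{abstract}

\section{Introduction}

A neural network trained to fit every label, including the wrong ones, often still predicts well \cite{zhang}. Mallinar et al.\ \cite{mallinar} sort the possible outcomes into three types. Overfitting is \emph{benign} if the test error tends to the optimum, \emph{catastrophic} if it tends to that of random guessing, and \emph{tempered} in between. Their experiments place neural networks in the tempered class.

Harel et al.\ \cite{harel} proved such behavior for fully connected threshold networks with binary weights. They analyzed two learning rules: return an interpolator with the fewest weights, or sample an interpolator uniformly from a fixed architecture. If labels are flipped independently with probability $\eps$, both rules have test error $2\eps(1-\eps)+o(1)$. Their theorems need at least 16 layers, which they list as a limitation. The layers implement a hitting set generator that the proof uses to store the flipped labels. One might therefore suspect that depth only serves the proof, and that any architecture able to express the target and to store the noise behaves in the same way.

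We show that this is false, and that the change occurs between two and three layers. Table~\ref{tab} gives the outcome on a single task, whose target is a majority of majorities.

\begin{table}[h]
\centering
\begin{tabular}{llcl}
\toprule
Student & Labels & Limiting test error & Overfitting\\
\midrule
2 layers & clean & $0$ & none\\
2 layers & flipped with probability $\eps$ & $1/2$ & catastrophic\\
3 or more layers & flipped with probability $\eps$ & $2\eps(1-\eps)$ & tempered\\
\bottomrule
\end{tabular}
\caption{\textbf{A depth separation for overfitting} (Theorem~\ref{thm:cat}). The input distribution, target and sample size are the same in all rows. Each row applies to both learning rules.}
\label{tab}
\end{table}

Unlike classical depth separations, this one does not come from a lack of expressive power. The target is a small two-layer network, and two-layer networks can memorize the whole sample with $\tilde O(N)$ weights. What they cannot do at this size is combine the two.

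Our contributions are:
\begin{itemize}
\item We prove that all two-layer interpolators, up to a polynomial factor above the minimal size, can be at chance level (Section~\ref{sec:cat}). The result applies to every training algorithm. It extends to real hidden weights and to quantized ReLU activations.
\item We prove tempered overfitting, with the exact limiting error, at every depth $L\ge\max\{3,L^\star+1\}$, where $L^\star$ is the depth of the teacher (Section~\ref{sec:temp}). We assume that some of the input bits are fair coins. The sample size may be nearly linear in the input dimension, whereas the main theorems of \cite{harel} need a quadratic one.
\item The positive result uses a single layer of rarely firing neurons that stores label noise at its entropy, $H(\eps)$ weights per example (Section~\ref{sec:mem}).
\end{itemize}

\section{Setting}

\paragraph{Notation.} We write $\log$ for the base 2 logarithm, $\ln$ for the natural one, $H$ for binary entropy, $\bar\Phi$ for the standard Gaussian tail, and $|x|$ for the Hamming weight of a bit string. Limits are taken as $N\to\infty$. Depths and the noise rate are fixed, while the input distribution and all widths may depend on $N$. An event holds \emph{w.h.p.} if its probability tends to one. A quantity is \emph{large} if it is $(\log N)^{\omega(1)}$ and \emph{negligible} if it is $(\log N)^{-\omega(1)}$.

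\subsection{Model: Binary threshold networks}

We use the model of \cite{harel}.

\begin{definition}[Binary threshold network]
A neuron with input $a\in\{0,1\}^f$ outputs $\ind{s\ip{w}{a}+b>0}$. Its parameters are the weights $w\in\{0,1\}^f$, the scale $s\in\{-1,0,1\}$ and the bias $b\in\{-f+1,\dots,f\}$. A network of depth $L$ has input dimension $d_0$ and fully connected layers of widths $d_1,\dots,d_L$, with $d_L=1$. It has $\sum_l d_ld_{l-1}$ weights.
\end{definition}

Thus a neuron can test whether a chosen subset of its inputs contains at least, or at most, a given number of ones. A two-layer network has one hidden layer.

\subsection{Data model: A teacher with independent label noise}

An input $X\in\{0,1\}^{d_0}$ is labeled by a teacher network $h^\star$ of depth $L^\star$ whose layers have width at most $d^\star$. The label is then flipped with probability $\eps<1/2$, independently of $X$. The training set $S$ consists of $N$ independent examples $(x_i,y_i)$. Our positive results use the following condition.

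\begin{assumption}[Fair coins]\label{asm}
Some $n_0$ coordinates of $X$ are independent uniform bits, and the ratio $\min\{n_0,N/d_0\}/d^\star$ is large.
\end{assumption}

The other coordinates and the teacher may depend on the coins in any way. For uniform inputs, $n_0=d_0$. Under the assumption we put
\begin{equation}\label{eq:n}
n=\Big\lceil\sqrt{d^\star\min\{n_0,N/d_0\}}\,\Big\rceil ,
\qquad\text{so that}\quad \frac n{d^\star},\quad \frac{n_0}n,\quad \frac N{nd_0}\quad\text{are large.}
\end{equation}
In particular $n^2=o(N)$.

\subsection{Learning problem: Two interpolating rules}

A classifier $h$ \emph{interpolates} $S$ if $h(x_i)=y_i$ for all $i$. Its \emph{clean error} is $\err_0(h)=\PP(h(X)\ne h^\star(X))$. Its \emph{test error} against noisy labels is $\err(h)=\eps+(1-2\eps)\err_0(h)$.

A \emph{min-size interpolator} of depth $L$ has the fewest weights among the interpolators of that depth, with ties broken arbitrarily. A \emph{random interpolator} of given widths has parameters drawn uniformly from those that interpolate $S$. If there is no interpolator, either rule may return anything.

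\section{Storing label noise in one layer}\label{sec:mem}

We first show that the number of active neurons in one layer can be steered on almost all training points, at the information-theoretic cost. Here it is convenient to use $\pm1$ inputs and weights. For a tuple $W=(w_1,\dots,w_K)$ of vectors in $\{\pm1\}^n$ and a threshold $t$, let
\[
Z_W(\xi)=\#\{\nu:\ip{w_\nu}{\xi}\ge t\sqrt n\}.
\]

\begin{theorem}[One bit per weight]\label{thm:mem}
Fix $\lambda,\delta>0$ and $B\in\mathbb N$, and let $n$ and $N/n$ be large. Let $I_1,\dots,I_N$ be nonempty subsets of $\{0,\dots,B\}$, and define $K$ and $t$ by
\[
K=\Big\lceil\frac{1+\delta}{n}\sum_{i=1}^N\log\frac1{\PP(\Poi(\lambda)\in I_i)}\Big\rceil,
\qquad K\bar\Phi(t)=\lambda .
\]
If $\xi_1,\dots,\xi_N$ are independent and uniform on $\{\pm1\}^n$, then
\[
\E\Big[\min_W\frac1N\sum_{i=1}^N\dist\big(Z_W(\xi_i),I_i\big)^2\Big]
\]
is negligible, uniformly over the sets $I_i$.
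\end{theorem}

\paragraph{Proof idea.} Each neuron fires with probability about $\lambda/K$. Such rare events are almost independent unless the weight vectors almost coincide. In a second moment computation, two tuples therefore interact only through the neurons that they nearly share. We count only tuples in which no subset of the neurons carries more than its share of the information about the targets. By Han's inequality this restriction costs little. A concentration inequality then turns the resulting probability $e^{-o(N)}$ of an exact fit into a bound on the expected error.

The few remaining errors are repaired by a less efficient but exact method.

\begin{lemma}[Patching]\label{lem:patch}
Let $n\le N$ be large, and let $\xi_1,\dots,\xi_N\in\{\pm1\}^n$ satisfy $|\ip{\xi_i}{\xi_j}|\le4\sqrt{n\ln N}$ for $i\ne j$. Put $\theta=\sqrt n\,(\ln N)^{3/2}/12$. For every $U\subseteq[N]$ with $|U|\le n/\ln^4N$, there is $w\in\{\pm1\}^n$ such that $|\ip w{\xi_i}|\ge2\theta$ for $i\in U$ and $|\ip w{\xi_i}|\le\theta$ for $i\notin U$.
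\end{lemma}

\begin{corollary}[Interpolation with one extra layer]\label{cor:mem}
Suppose Assumption~\ref{asm} holds, $0<\eps<1/2$ and $L\ge\max\{3,L^\star+1\}$. For every fixed $\delta>0$, w.h.p.\ $S$ has an interpolator of depth $L$ with
\[
d_1=(1+o(1))n,\qquad d_2\le(H(\eps)+\delta)N/n,\qquad d_l\le d^\star+2\quad(l\ge3).
\]
It has at most $(H(\eps)+\delta+o(1))N$ weights.
\end{corollary}

\paragraph{Proof idea.} The first layer selects $n$ coins and the second holds the neurons of Theorem~\ref{thm:mem}. The output compares their count with a high quantile of $\Poi(\lambda)$ when the teacher says 0, and with a low quantile when it says 1. A flipped label then costs about $\log(1/\eps)$ bits and any other label about $\log(1/(1-\eps))$ bits. Appendix~\ref{app:mem} contains the proofs for this section.

\section{Overfitting of deep and shallow interpolators}

\subsection{Three or more layers}\label{sec:temp}

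\begin{theorem}[Tempered overfitting from depth three]\label{thm:temp}
Suppose Assumption~\ref{asm} holds, $0<\eps<1/2$ and $L\ge\max\{3,L^\star+1\}$. Let $h$ be either
\begin{itemize}
\item a min-size interpolator of depth $L$, or
\item a random interpolator of depth $L$ with $d_1\ge2n$, $d_2\ge2N/n$, $d_l\ge d^\star+2$ for $3\le l<L$, and $\sum_{l\ge1}d_l=o(N/\log N)$.
\end{itemize}
Then $\err(h)\to2\eps(1-\eps)$ in probability.
\end{theorem}

The random interpolator may have as many as $N^{2-o(1)}$ weights. The theorem follows from Corollary~\ref{cor:mem} by a counting argument in the manner of \cite{manoj,harel}, given in Appendix~\ref{app:gen}.

\subsection{Two layers}\label{sec:cat}

\paragraph{The task.} Let $k$ be an even integer tending to infinity, and put
\[
m=2\lceil k^{1.01}\rceil,\qquad M=2k^{10}+1,\qquad d_0=2mM,\qquad N=\lceil k^{1.02}\rceil d_0,\qquad \tau=\lfloor k^{3/4}\rfloor .
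\]
The first half of the input consists of $m$ blocks of $M$ bits. The second half consists of fair coins. The teacher outputs 1 if more than half of the blocks have a majority of ones. An input is drawn in two independent steps.
\begin{enumerate}
\item \emph{The frame.} Choose $k$ blocks uniformly and call them \emph{tied}. In each tied block, choose a uniform \emph{pivot} position, and fill the other positions with a uniform string having equally many zeros and ones. Choose half of the remaining blocks uniformly and fill them with uniform strings of majority 1. Fill the rest with uniform strings of majority 0. Toss the coins.
\item \emph{The pivots.} Fill the pivots with a string $u\in\{0,1\}^k$ that is uniform given its weight. The weight is $k/2$ with probability $1/2$, it is $k/2+1$ with probability $1/2-1/\ln k$, and it is $k/2+\tau$ with probability $1/\ln k$.
\end{enumerate}
The teacher's label is $\ind{|u|>k/2}$, so the classes are balanced. Most inputs are decided by a single block. We call the inputs with $|u|=k/2+\tau$ \emph{landslides}.

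Let $c=1/2000$, and call a hidden width $d_1$ \emph{moderate} if $N\log^5N\le d_0d_1\le N^{1+c}$.

\begin{theorem}[Catastrophic overfitting at depth two]\label{thm:cat}
The teacher above has two layers and at most $N^{1-c}$ weights. The following statements hold as $k\to\infty$.
\begin{enumerate}
\item[(i)] Let $\eps=0$. Min-size two-layer interpolators, and random two-layer interpolators of moderate width, have $\err(h)\to0$ in probability.
\item[(ii)] Let $0<\eps<1/2$. W.h.p., $S$ has a two-layer interpolator with $O(N\log^4N)$ weights, and every two-layer interpolator with $d_0d_1\le N^{1+c}$ has
\[
\err(h)=\tfrac12+o(1).
\]
In particular, both rules in (i) overfit catastrophically. The same error bound holds for every interpolator $\ind{b+\sum_\nu a_\nu g_\nu(x)>0}$ in which $b$ is real, the $g_\nu$ are indicators of arbitrary halfspaces, and the $a_\nu$ are integers with $\sum_\nu|a_\nu|\le N^{1+c}/d_0$.
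\item[(iii)] Let $0<\eps<1/2$. Assumption~\ref{asm} holds, so at every depth $L\ge3$ both rules of Theorem~\ref{thm:temp} have $\err(h)\to2\eps(1-\eps)$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

\paragraph{Proof idea.} Let $T(x)$ be the pre-activation of the output neuron. Part (ii) comes from two conflicting demands on $T$.

Label noise forces $T$ to be small, even on test points. A region where $|T|$ is large can be located from a few randomly chosen neurons. It therefore has a short description, and it cannot avoid all the flipped training labels.

Predicting better than chance forces $T$ to be large. On a typical frame, each neuron depends on a bounded number of pivots. To tell $|u|=k/2$ from $|u|=k/2+1$, such a network must give almost all pivots the same effect on $T$. That effect is a nonzero integer, and on a landslide it adds up to about $\tau$ or more. A third layer removes the conflict, because it can round the teacher's sum to one bit before the noise is added. Appendix~\ref{app:cat} gives the proof.

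\begin{remark}[Quantized ReLU networks]
A neuron with a nondecreasing activation taking values in $\{0,\dots,Q\}$ is a sum of $Q$ halfspace indicators. So the error bound in (ii) covers two-layer networks with such activations, integer output weights in $[-Q,Q]$, and at most $N^{1+c}/Q^2$ weights. An example is an 8-bit ReLU network.
\end{remark}

\begin{remark}[Some size limit is necessary]\label{rem:limit}
Add to the teacher $m$ copies of each patching neuron for the flipped examples, with the appropriate sign (see Appendix~\ref{app:final}). This gives a two-layer interpolator with $O(mN\log^4N)$ weights. By Hoeffding's inequality a patching neuron fires on a fresh input with probability $N^{-\omega(1)}$, so the clean error vanishes. Good two-layer interpolators thus exist, but they are polynomially larger than the smallest one.
\end{remark}

\section{Related work}

\paragraph{Types of overfitting.} For two-layer networks, benign overfitting is known in high dimension \cite{frei,kornowski} and tempered overfitting in dimension one \cite{kornowski}. In univariate regression, the type of overfitting of the min-norm ReLU network depends on the loss used for evaluation \cite{joshi}. Manoj and Srebro \cite{manoj} obtained the limit $2\eps(1-\eps)$ for shortest programs. Harel et al.\ \cite{harel} obtained it for binary networks of depth at least $\max\{L^\star,14\}+2$. Their theorems need no coins and also give bounds under input-dependent noise. Theorem~\ref{thm:temp} gives up this generality for a smaller depth and sample size.

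\paragraph{Random interpolators.} Buzaglo et al.\ \cite{buzaglo} treated clean labels. We use their argument that a narrow network has high prior probability inside a wide one. Madhow and Wang \cite{madhow} extend it to continuous weights and prove upper bounds under corrupted labels. Chen and El Alaoui \cite{chen} determine the error of random linear interpolators for Gaussian data.

\paragraph{Depth separation.} The classical separations concern functions that small shallow networks cannot compute or approximate \cite{hajnal,eldan}. Parkinson et al.\ \cite{parkinson} separate depths two and three by the sample complexity of norm-based learning. We are not aware of an earlier separation in which the shallow network learns the target and fails only when it must fit noise. The landslides play a role similar to the large-margin examples with which Long and Servedio \cite{long} defeat convex boosting. Their result concerns minimizers of a convex loss, while ours concerns all interpolators of a given size. Our bound on $T$ adapts the sampling argument of Schapire et al.\ \cite{schapire}.

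\paragraph{Memorization.} Two-layer networks with real weights can memorize $N$ generic points with $O(N)$ weights (see \cite{bubeck}), but the counting argument needs the exact number of bits. The depth-14 construction of \cite{harel} attains that number for arbitrary inputs. For random inputs, the capacity of two-layer committee machines has been studied by the replica method \cite{barkai}. Our second moment computation resembles the one for sparse regression codes \cite{venkat}. Combining such a computation with concentration is an idea of Frieze \cite{frieze}.

\section{Limitations and open problems}

The threshold between two and three layers is sharp for the tasks that satisfy Assumption~\ref{asm}. We do not know whether three layers suffice without the coins. Our results are asymptotic and concern independent noise.

The task in Theorem~\ref{thm:cat} is designed for the purpose, and we have not optimized its exponents. It has $N\approx d_0^{1.09}$. Whether two layers can fail in the regime $N\gg d_0^2\log d_0$ of \cite{harel} remains open, as does the behavior of random two-layer interpolators beyond moderate width.

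Quantization of the output layer is essential to a statement about \emph{every} small interpolator, since real output weights would merge the copies in Remark~\ref{rem:limit}. It would be interesting to know whether particular rules, such as norm minimization, show a similar separation with real weights.

\appendix

\section{Auxiliary results}

Besides the inequalities of Hoeffding and Pinsker, we use the following facts.
\begin{enumerate}
\item[(A1)] \cite{erdos} Suppose at least $r$ of the numbers $a_i$ satisfy $|a_i|\ge\sigma>0$, and the $x_i$ are independent uniform bits. For $\ell\ge1$, the sum $\sum a_ix_i$ lies in a given interval of length $\ell\sigma$ with probability $O(\ell/\sqrt r)$.
\item[(A2)] \cite{blumer} Suppose a family of sets has at most $\Pi$ traces on any $2N$ points, and $pN\ge8$. The probability that some member of measure greater than $p$ contains none of $N$ independent samples is at most $2\Pi\,2^{-pN/2}$.
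\item[(A3)] \cite[Ch.~VIII]{petrov} For $0\le a\le n^{1/6}$, a sum of $n$ independent uniform signs is at least $a\sqrt n$ with probability $\bar\Phi(a)\big(1+O((1+a^3)/\sqrt n)\big)$.
\item[(A4)] \cite{blm} Let $\Psi$ be a function of independent variables, and let $\Psi^{(i)}$ be its value after the $i$th variable is resampled. Suppose that, conditionally on the original variables, $\sum_i(\Psi^{(i)}-\Psi)_+^2$ always has mean at most $v$. Then $\PP(\Psi<\E\Psi-s)\le e^{-s^2/4v}$ for $s>0$.
\item[(A5)] \cite{han} For exchangeable bits $G_1,\dots,G_K$, the entropy of $(G_1,\dots,G_j)$ divided by $j$ is nonincreasing in $j$.
\item[(A6)] Let $Q$ be a polynomial of degree at most $D$ in uniform bits $\omega$, and let $\omega^{\oplus l}$ be $\omega$ with bit $l$ flipped. By Parseval's identity, $\sum_l\E(Q(\omega^{\oplus l})-Q(\omega))^2\le4D\,\E Q^2$.
\end{enumerate}

\section{Storing label noise (proofs for Section~\ref{sec:mem})}\label{app:mem}

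In Theorem~\ref{thm:mem}, the probabilities $\PP(\Poi(\lambda)\in I_i)$ are bounded away from 0 and 1. Hence $K=\Theta(N/n)$ is large. With $q=\bar\Phi(t)=\lambda/K$, the usual Gaussian tail bounds give
\begin{equation}\label{eq:t}
t^2=O(\log N),\qquad e^{-t^2/2}=O(t/K).
\end{equation}
Define
\[
p_i=\PP(\Bin(K,q)\in I_i)=\PP(\Poi(\lambda)\in I_i)+O(1/K),\qquad F=\sum_i\ln(1/p_i).
\]
Then $e^{F/K}\le2^{(1+o(1))n/(1+\delta)}$.

Fix $\kappa\in(0,1)$ with $1-H(\kappa/2)>1/(1+\delta)$. Call $w,w'\in\{\pm1\}^n$ \emph{close} if $|\ip w{w'}|>(1-\kappa)n$. A uniform $w'$ is close to a given $w$ with probability at most
\begin{equation}\label{eq:close}
2\cdot2^{-(1-H(\kappa/2))n}\le K^{-2}e^{-F/K}.
\end{equation}
Call a tuple $W$ \emph{incoherent} if $|\ip{w_\nu}{w_{\nu'}}|\le\mu n$ for all $\nu\ne\nu'$, where $\mu=4\sqrt{(\ln N)/n}$. At least half of all tuples are incoherent. For $J\subseteq[K]$, let $Z_W^J$ count only the neurons in $J$.

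\subsection{Rarely firing neurons are almost independent}

\begin{lemma}\label{lem:indep}
There is a negligible $\gamma\ge n^{-1/14}$ with the following properties, for uniform $\xi$, all incoherent $W,W'$ and all $J\subseteq[K]$. Distances are in total variation.
\begin{enumerate}
\item[(a)] The pair $(Z_W^J,Z_W^{J^c})$ is within $\gamma$ of independent $\Bin(|J|,q)$ and $\Bin(K-|J|,q)$ variables.
\item[(b)] Suppose no $w'_\nu$ with $\nu\notin J$ is close to a vector of $W$. Then the law of $(Z_W,Z_{W'}^J,Z_{W'}^{J^c})$ changes by at most $\gamma$ when the last entry is replaced by an independent $\Bin(K-|J|,q)$ variable.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Passing to Gaussian inputs.} Consider up to three counts, formed from at most $2K$ neurons with scores $s_\nu=\ip{w_\nu}\xi/\sqrt n$. We show that their joint law changes negligibly when $\xi$ is replaced by a standard Gaussian vector.

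Let $R=n^{1/14}$. Form soft counts by replacing $\ind{s\ge t}$ with $\chi(s)=1/(1+e^{-R(s-t)})$. This function satisfies $|\chi^{(j)}|=O(R^j\chi)$ for $j\le3$. If no score is within $\Delta=3(\ln N)/R$ of $t$, each soft count is within $1/4$ of the true count. By (A3) and \eqref{eq:t}, under either input law, some score is within $\Delta$ of $t$ with probability $O(t\Delta+t^3/\sqrt n)$. By Markov's inequality, some count exceeds $R$ with probability $O(1/R)$. Both probabilities are negligible.

Given $f:\mathbb Z^3\to[0,1]$, place a smooth bump of height $f(z)$ at each integer point $z\in[0,R]^3$. Take the bump to be constant within $\ell_\infty$ distance $1/4$ of $z$ and zero beyond distance $1/2$. The resulting function has bounded derivatives up to order three, and vanishes unless all its arguments are at most $R+1$. Where a soft count is at most $R+1$, its $j$th derivative in one coordinate of $\xi$ is $O(R\,(R/\sqrt n)^j)$. So the smoothed $f$, evaluated at the soft counts, has third derivative $O(R^6n^{-3/2})$ in each coordinate. Replace the $n$ coordinates by Gaussians one at a time. The first two moments match, so by Taylor's theorem the mean changes by $O(R^6/\sqrt n)$ in total. This is negligible.

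\emph{Removing correlations.} We use the normal comparison argument of \cite{berman}. Let the scores be Gaussian with correlations $r_{ab}$, and let $f\in[0,1]$ be a function of the indicators $\ind{s_a\ge t}$. The joint density $\varphi$ satisfies $\partial\varphi/\partial r_{ab}=\partial^2\varphi/\partial s_a\partial s_b$ \cite{plackett}. Integrating by parts in $s_a$ and $s_b$ bounds $|\partial\,\E f/\partial r_{ab}|$ by twice the density of $(s_a,s_b)$ at $(t,t)$, that is, by
\[
\frac{\exp(-t^2/(1+r_{ab}))}{\pi\sqrt{1-r_{ab}^2}} .
\]
Suppose that setting some correlations to zero leaves a valid correlation matrix. Integrating along the segment between the two matrices shows that $\E f$ changes by at most
\begin{equation}\label{eq:berman}
\sum|r_{ab}|\exp\big(-t^2/(1+|r_{ab}|)\big),
\end{equation}
where the sum runs over the removed correlations. The singular case follows by continuity.

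For (a), remove all correlations. For (b), remove all those that involve some $w'_\nu$ with $\nu\notin J$. Let $\rho=\max\{\sqrt{2\mu},K^{-\kappa/8}\}$, which is negligible. By \eqref{eq:t}, the pairs with $|r_{ab}|\le\rho$ contribute $O(K^2\rho\,e^{-t^2}e^{\rho t^2})=O(\rho t^2)$ to \eqref{eq:berman}.

Any other pair consists of some $w'_\nu$ and a vector of $W$, and has $\rho<|r_{ab}|\le1-\kappa$. Suppose $w'_\nu$ has $\ell$ such partners. Add them with suitable signs and apply Cauchy--Schwarz. This gives $\ell\rho\le\sqrt{\ell+\ell^2\mu}$, so $\ell\le2/\rho^2$. These pairs therefore contribute at most $2K\rho^{-2}e^{-t^2/(2-\kappa)}=O(t^2K^{-\kappa/4})$. Both contributions are negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mem}}

Put $\eta=\sqrt\gamma$ and $v_{ij}(z)=\PP(z+\Bin(K-j,q)\in I_i)$. For a sufficiently big constant $C$, call an incoherent $W$ \emph{good} if $Z_W(\xi_i)\in I_i$ for all $i$, and
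\begin{equation}\label{eq:good}
\sum_i\ln\big(v_{i,|J|}(Z_W^J(\xi_i))+\eta\big)\le-\Big(1-\frac{|J|}K\Big)F+C\eta N\qquad\text{for all }J\subseteq[K].
\end{equation}

\paragraph{First moment.} Take independent $\mathrm{Ber}(q)$ bits $G_1,\dots,G_K$ and condition on their sum lying in $I_i$. Relative to the unconditioned law, $(G_1,\dots,G_j)$ has density $v/p_i$, where $v=v_{ij}(G_1+\dots+G_j)$. Its relative entropy is a linear function of $j$ minus its entropy, and equals $\ln(1/p_i)$ at $j=K$. By (A5), it is at most $(j/K)\ln(1/p_i)$. Under the conditioned law we therefore have
\[
\E\ln v\le(1-j/K)\ln p_i .
\]
Also $\E[1/v]\le1/p_i$, so replacing $v$ by $v+\eta$ adds $O(\eta)$. By Lemma~\ref{lem:indep}(a), passing from the bits $G_\nu$ to the actual neurons adds $O(\gamma\ln(1/\eta))=O(\eta)$.

Now condition on $Z_W(\xi_i)\in I_i$ for all $i$. The $\xi_i$ remain independent. By Hoeffding's inequality, \eqref{eq:good} fails with probability at most $2^K\exp(-2\eta^2N/\ln^2(2/\eta))$. This tends to zero, since $K=O(N/n)$ and $\eta^2\ge n^{-1/14}$. Thus
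\[
\PP(W\text{ is good})\ge\tfrac12\prod_i(p_i-\gamma)\ge e^{-F-O(\eta N)} .
\]

\paragraph{Second moment.} For incoherent $W,W'$, let $J$ consist of the $\nu$ for which $w'_\nu$ is close to a vector of $W$. Put $j=|J|$. Using \eqref{eq:good} for $W'$, the probability that both tuples are good is at most
\[
e^{-(1-j/K)F+C\eta N}\prod_i\E\bigg[\frac{\ind{Z_W\in I_i}\,\ind{Z_{W'}^J+Z_{W'}^{J^c}\in I_i}}{v_{ij}(Z^J_{W'})+\eta}\bigg].
\]
If $Z_{W'}^{J^c}$ were an independent binomial, the second indicator would average to $v_{ij}(Z_{W'}^J)$. The expectation would then be at most $\PP(Z_W\in I_i)\le p_i+\gamma$. The integrand is at most $1/\eta$, so by Lemma~\ref{lem:indep}(b) the true expectation is at most $p_i+2\eta$. Hence
\[
\PP(W\text{ and }W'\text{ are good})\le e^{-2F+O(\eta N)}\,e^{jF/K}.
\]
For a fixed $W$ and a uniform $W'$, \eqref{eq:close} gives $\E\,e^{jF/K}\le(1+1/K)^K\le e$. Restricting $W'$ to incoherent tuples at most doubles this mean.

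Let $Y$ be the fraction of incoherent tuples that are good. We obtain
\[
\PP(Y>0)\ge(\E Y)^2/\E Y^2\ge e^{-O(\eta N)}.
\]

\paragraph{Concentration.} Let $\Psi$ be the minimum of $\sum_i\dist(Z_W(\xi_i),I_i)^2$ over incoherent $W$. We have shown that $\PP(\Psi=0)\ge e^{-O(\eta N)}$.

Replacing $\xi_i$ by a fresh $\xi'$ increases $\Psi$ by at most $(Z_W(\xi')+B)^2$, where $W$ is a minimizer for the original sample. For $r\le4$, apply Hoeffding's inequality to the sum of $r$ distinct vectors of $W$. It shows that these $r$ neurons all fire on $\xi'$ with probability at most $\exp(-rt^2/(2+6\mu))=O((t/K)^r)$. So $\E Z_W(\xi')^4=O(t^4)$, and (A4) applies with $v=O(N\log^2N)$. Comparing (A4) with the lower bound on $\PP(\Psi=0)$ gives $\E\Psi=O(N\sqrt\eta\,\log N)$. \qed

\subsection{Proof of Lemma~\ref{lem:patch}}

Let $z=\sum_{j\in U}\varsigma_j\xi_j$ with independent uniform signs $\varsigma_j$, and put $\varsigma_i=0$ for $i\notin U$. Let $a=n/(3\theta)=4\sqrt n/(\ln N)^{3/2}$. By Hoeffding's inequality and a union bound, some choice of signs satisfies
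\[
\|z\|_\infty\le4\sqrt{|U|\ln N}\le a,\qquad
|\ip z{\xi_i}-\varsigma_in|\le16\sqrt{|U|n}\,\ln N\le n/6\quad\text{for all }i.
\]
Draw $w\in\{\pm1\}^n$ with independent coordinates and mean $z/a$. With positive probability,
\[
|\ip w{\xi_i}-\ip z{\xi_i}/a|\le4\sqrt{n\ln N}\le\theta/2\quad\text{for all }i.
\]
Then $|\ip w{\xi_i}-3\theta\varsigma_i|\le\theta$ for all $i$. \qed

\subsection{Proof of Corollary~\ref{cor:mem}}

\paragraph{Choosing the coins.} Form $\lfloor n_0/n\rfloor$ disjoint groups of $n$ coins. The groups are independent, so their mutual informations with $h^\star(X)$ sum to at most one bit. By \eqref{eq:n}, some group $\hat x\in\{0,1\}^n$ has negligible mutual information. Write $\xi=2\hat x-\mathbf 1$.

By Pinsker's inequality and a maximal coupling given $\xi$, there is a bit $\tilde h$ that is independent of $\xi$ and differs from $h^\star(X)$ with negligible probability. Draw such a bit $\tilde h_i$ for each example, independently of the label flips. Let $\tilde y_i$ be $\tilde h_i$ with the flip of example $i$ applied.

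\paragraph{Steering the count.} For integers $0<\theta_1\le\theta_0\le B$ and $h\in\{0,1\}$, put
\[
I(h,0)=\{0,\dots,\theta_h-1\},\qquad I(h,1)=\{\theta_h,\dots,B\}.
\]
The largest atom of $\Poi(\lambda)$ tends to zero as $\lambda\to\infty$. So we can fix $\lambda,\theta_0,\theta_1,B$ such that $\PP(\Poi(\lambda)\in I(h,y))$ is as close as we like to $1-\eps$ for $y=h$, and to $\eps$ for $y\ne h$.

Condition on all pairs $(\tilde h_i,\tilde y_i)$. Apply Theorem~\ref{thm:mem} with $I_i=I(\tilde h_i,\tilde y_i)$ and a sufficiently small constant in place of its $\delta$. W.h.p.\ this uses $K\le(H(\eps)+\delta/2)N/n$ neurons.

Let $e_i$ be the integer of least magnitude with $Z_W(\xi_i)+e_i\in I(h^\star(x_i),y_i)$. Then
\[
|e_i|\le\dist(Z_W(\xi_i),I_i)+B\,\ind{\tilde h_i\ne h^\star(x_i)}.
\]
By Markov's inequality, w.h.p.\ $\sum_ie_i^2/N$ is negligible. In that case $\sum_i|e_i|/N$ is negligible and $\max_i|e_i|\le\sqrt N$.

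\paragraph{Patching.} List each $i$ with $e_i>0$ exactly $e_i$ times in a row. Deal this list cyclically into
\[
O\Big(\sqrt N+\frac{\ln^4N}n\sum_i|e_i|\Big)=o(N/n)
\]
sets, each of size at most $n/\ln^4N$ and without repetitions. The hypothesis of Lemma~\ref{lem:patch} holds w.h.p. So, on the sample, the indicator of each set equals $\ind{\ip w\xi\ge2\theta}+\ind{\ip{-w}\xi\ge2\theta}$ for some $w$. Treat the negative $e_i$ in the same way with negated neurons, which adds a constant to the count.

We obtain a sum $\Sigma$ of $K+o(N/n)$ tests of the form $\ind{\ip w\xi\ge a}$, and an integer $c_0$, such that
\[
y_i=\ind{\Sigma(x_i)\ge c_0+\theta_{h^\star(x_i)}}\qquad\text{for all }i.
\]

\paragraph{Assembling the network.} Extend the teacher to depth $L-1$ by copying its output, and run it alongside the following neurons.

The first layer copies $\hat x$ and computes $\ind{|\hat x|\le j}$ for each integer $j$ in the window $n/2\pm n^{2/3}$. W.h.p.\ $|\hat x|$ lies in this window on the whole sample. With $\hat w=(w+\mathbf1)/2$, a test $\ip w\xi\ge a$ is equivalent to $\ip{\hat w}{\hat x}\ge\lceil|\hat x|/2+a'\rceil$ for a constant $a'$. Inside the window, $-\lceil|\hat x|/2+a'\rceil$ is a constant plus the sum of $\ind{|\hat x|\le j}$ over all $j$ of one parity. So each test is a single second-layer neuron with weights in $\{0,1\}$.

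If $L=3$, put $\theta_0-\theta_1$ copies of the teacher's output neuron in the second layer, and output $\ind{\Sigma+(\theta_0-\theta_1)h^\star\ge c_0+\theta_0}$. If $L>3$, compute $\ind{\Sigma\ge c_0+\theta_0}$ and $\ind{\Sigma\ge c_0+\theta_1}$ in the third layer and copy them forward. Output the majority of these two bits and $h^\star$.

In both cases the network interpolates $S$ and has the stated widths. By \eqref{eq:n}, all layers other than the second have $o(N)$ weights. \qed

\section{Tempered overfitting (proofs for Section~\ref{sec:temp})}\label{app:gen}

\begin{lemma}\label{lem:occam}
Let $0\le\eps<1/2$, fix $\zeta>0$, and let $\pi$ be a distribution on classifiers that does not depend on $S$. W.h.p.,
\[
\pi\{h: h\text{ interpolates }S,\ |\err_0(h)-\eps|\ge\zeta\}\le2^{-(H(\eps)+\zeta^2)N}.
\]
\end{lemma}

\begin{proof}
Condition on which labels are flipped. W.h.p.\ their fraction is $\hat\eps=\eps+o(1)$. A classifier with clean error $p$ interpolates $S$ with probability $p^{\hat\eps N}(1-p)^{(1-\hat\eps)N}$. By Pinsker's inequality this is at most $2^{-(H(\hat\eps)+2(p-\hat\eps)^2)N}$. Average over $\pi$ and apply Markov's inequality.
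\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:temp}]
Fix $\zeta\in(0,1)$. By Corollary~\ref{cor:mem}, w.h.p.\ there is an interpolator $\bar h$ with at most $w=(H(\eps)+\zeta^2/2)N$ weights.

Networks of depth $L$ with at most $w$ weights compute at most $2^{w+O(\sqrt w\log w)}$ functions \cite[Appendix~F]{harel}. Let $\pi$ be uniform on these functions. Each has mass greater than $2^{-(H(\eps)+\zeta^2)N}$. By Lemma~\ref{lem:occam}, w.h.p.\ every interpolator among them has $|\err_0-\eps|<\zeta$. This covers all min-size interpolators.

For the random rule, let $\pi$ be induced by uniform parameters. Embed $\bar h$ in the given architecture, and give every other neuron scale 0 and bias 0. The other neurons then output 0, so the weights touching them are irrelevant. The embedding fixes at most $w$ weights, together with all scales and biases. Hence the interpolators have mass at least
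\[
2^{-w-O(\log N)\sum_{l\ge1}d_l}=2^{-w-o(N)}.
\]
By Lemma~\ref{lem:occam}, w.h.p.\ those with $|\err_0-\eps|\ge\zeta$ make up a vanishing fraction of this mass.

For both rules $\err_0(h)\to\eps$ in probability, and so $\err(h)\to2\eps(1-\eps)$.
\end{proof}

\section{Catastrophic overfitting (proofs for Section~\ref{sec:cat})}\label{app:cat}

Put $K=\lfloor k^{1.04}\rfloor$ and $D=200$. Since $N=\Theta(k^{12.03})$, we have $N^{1+c}/d_0\le K$. After repeating neurons and padding with empty halfspaces, every classifier in Theorem~\ref{thm:cat}(ii) has the form $\ind{T>0}$ with
\begin{equation}\label{eq:T}
T(x)=b+\sum_{\nu=1}^Ks_\nu g_\nu(x),\qquad s_\nu\in\{\pm1\},\quad g_\nu\text{ a halfspace indicator}.
\end{equation}

\subsection{Label noise forces a small pre-activation}

\begin{lemma}\label{lem:amp}
Let $0<\eps<1/2$. W.h.p., every interpolator of the form \eqref{eq:T} satisfies
\[
\E\,T(X)^2=O\Big(1+\frac{K^2d_0\ln^3N}{\eps N}\Big).
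\]
\end{lemma}

\begin{proof}
Let $\mathcal E_r$ be the family of sets $\{(x,y):(2y-1)\tilde T(x)\le a\}$, where $a$ is real and $\tilde T$ is a constant plus a positive multiple of a signed sum of $r$ halfspace indicators. A member is determined by the $r$ signed halfspaces and two integer thresholds in $[-r-1,r+1]$. So $\mathcal E_r$ has $\exp(O(rd_0\ln N))$ traces on $2N$ points. By (A2) and a union bound over $r$, w.h.p.\ every member of every $\mathcal E_r$ that avoids $S$ has probability $O(rd_0\ln N/N)$. Assume this event. Assume also that $S$ contains both labels, so that an interpolator has $|b|\le K$ and $|T|\le2K$.

Fix an interpolator and a level $\theta\in[1,2K]$. Let $r=\lceil C(K/\theta)^2\ln N\rceil$ for a sufficiently big constant $C$. Draw $r$ independent uniform indices $\nu_l$, and put
\[
\tilde T=b+\frac Kr\sum_ls_{\nu_l}g_{\nu_l}.
\]
At each $x$, Hoeffding's inequality gives $|\tilde T(x)-T(x)|<\theta/2$ except with probability $N^{-2}$. So, for some choice of indices, this bound holds at all training inputs and outside a set of probability $1/N$.

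Since $(2y_i-1)T(x_i)\ge0$ for all $i$, the set $\{(2y-1)\tilde T(x)\le-\theta/2\}$ avoids $S$. If $|T(x)|\ge\theta$ and $x$ is not exceptional, the label of $x$ places it in this set with probability at least $\eps$. Therefore
\[
\PP(|T(X)|\ge\theta)=O\Big(\frac{K^2d_0\ln^2N}{\theta^2\eps N}\Big).
\]
Multiply by $2\theta$ and integrate over $[1,2K]$.
\end{proof}

\subsection{Each neuron sees few pivots}

\begin{lemma}\label{lem:junta}
Fix any halfspace indicator $g$. For all but an $O(k^{-3/2})$ fraction of frames, the restriction of $g$ to the frame depends on at most $D$ pivots.
\end{lemma}

\begin{proof}
Define the \emph{scale} of a block as the $\lceil\sqrt M\rceil$th largest absolute weight of $g$ in that block. Order the blocks by decreasing scale. The first $D+1$ blocks are all tied with probability at most $(k/m)^{D+1}\le k^{-2}$. Some pivot has absolute weight above the scale of its block with probability at most $k/\sqrt M\le k^{-4}$. Exclude these two events.

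Let $\sigma$ be the scale of the first untied block. At most $D$ pivots precede this block, and the absolute weights of the later pivots sum to at most $k\sigma$. If $\sigma=0$, we are done.

Otherwise, condition on the whole frame except the bits of this block. Those bits are uniform given their majority, so their density relative to uniform bits is at most 2. Fix the earlier pivots and set the later ones to zero. By (A1), the pre-activation of $g$ lies in $[-k\sigma,k\sigma]$ with probability $O(kM^{-1/4})=O(k^{-3/2})$. Take a union bound over the at most $2^D$ settings of the earlier pivots. Outside the resulting event, the later pivots never affect $g$.
\end{proof}

\subsection{A small pre-activation cannot detect one vote}

\begin{lemma}\label{lem:slice}
Let $P=b+\sum_{\nu\le K}s_\nu g_\nu$ on $\{0,1\}^k$, where each $g_\nu$ takes values in $\{0,1\}$ and depends only on a set $V_\nu$ of at most $D$ coordinates. Suppose that $P^2$ has mean at most $k^{1.08}$ on each of the slices $|u|=k/2$ and $|u|=k/2+\tau$. Then the fractions of points with $P>0$ on the slices $|u|=k/2$ and $|u|=k/2+1$ differ by $o(1)$, uniformly in $P$.
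\end{lemma}

\begin{proof}
Let $u$ be uniform on the middle slice. Given $u$, let $i$ be a uniform position of a one and $j$ an independent uniform position of a zero. Define the integers
\[
a_l=P(u\text{ with }u_l=1)-P(u\text{ with }u_l=0),\qquad\text{so that}\quad\sum_l|a_l|\le DK.
\]
We use three functions of $u$:
\[
\alpha=\E_j\,a_j,\qquad\beta=\PP_{i,j}(a_i\ne a_j),\qquad V=\E_{i,j}(a_i-a_j)^2 .
\]
We generate $u$ from a uniformly random ordered perfect matching of $[k]$, by placing a single one in each pair with a uniform orientation.

\emph{Step 1: $\E|\alpha|=O(k^{-0.21})$.} Obtain $u'$ by turning on a uniform set $G$ of $\tau$ zeros of $u$. Then $u'$ is uniform on the slice $k/2+\tau$. A term $g_\nu$ contributes to $P(u')-P(u)-\sum_{l\in G}a_l$ only if $|G\cap V_\nu|\ge2$. This has probability $O(\tau^2/k^2)$, and the contribution is at most $D+1$. Averaging over $G$ and then over $u$ gives
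\[
\tau\,\E|\alpha|\le\E|P(u')|+\E|P(u)|+O(K\tau^2/k^2)=O(k^{0.54}).
\]

\emph{Step 2: $\E V=O(k^{0.08})$.} Given the matching, $P$ is a polynomial of degree at most $D$ in the $k/2$ orientations. Let $u^{ij}$ be $u$ with positions $i$ and $j$ exchanged. By (A6),
\[
\E\big(P(u^{ij})-P(u)\big)^2\le(8D/k)\,k^{1.08}.
\]
The difference $P(u^{ij})-P(u)$ is within $2n_{ij}$ of $a_j-a_i$, where $n_{ij}$ counts the sets $V_\nu$ that contain both $i$ and $j$. Finally, $\E n_{ij}^2\le K\,\E n_{ij}=O(K^2/k^2)=O(k^{0.08})$.

\emph{Step 3: $\PP(\beta>k^{-0.1}\text{ and }|P(u)|\le k^{0.05})=o(1)$.} Consider the first $r=\lfloor k^{0.3}\rfloor$ pairs of the matching. Let $A$ be the event that
\begin{itemize}
\item no $V_\nu$ contains two of their $2r$ coordinates, and
\item at least $k^{0.2}/3$ of these pairs have two different values of $a_l$.
\end{itemize}
The first condition fails with probability $O(Kr^2/k^2)=o(1)$. Given $u$, the $r$ pairs are within total variation distance $O(r^2/k)=o(1)$ of independent copies of $(i,j)$. So, by Chebyshev's inequality, $\PP(\beta>k^{-0.1}\text{ and not }A)=o(1)$.

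Now condition on the matching and on the orientations of all the other pairs. Under the first condition, $P$ is affine in the $2r$ coordinates. Its coefficients are the $a_l$, and they do not depend on the remaining orientations. Thus the conditioning determines whether $A$ holds. On $A$, $P$ is an affine function of $r$ uniform bits, with at least $k^{0.2}/3$ coefficients that are nonzero integers. By (A1), $|P(u)|\le k^{0.05}$ then has probability $O(k^{0.05}/k^{0.1})=o(1)$.

\emph{Conclusion.} Turning on position $j$ gives a uniform point of the slice $k/2+1$. This changes $\ind{P>0}$ only if $a_j\ne0$ and $|P(u)|\le|a_j|$. Since $\E|a_j|\le2DK/k$, the event $|a_j|>k^{0.05}$ has probability $O(k^{-0.01})$. By Step 3, it remains to bound the probability that $a_j\neq0$ and $\beta\le k^{-0.1}$. Because $a_j$ is an integer,
\[
\PP_j(a_j\ne0)\le\E_j|a_j|\le|\alpha|+2\,\E_{i,j}|a_i-a_j|\le|\alpha|+2\sqrt{\beta V}.
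\]
The middle inequality compares two independent copies of $a_j$ through $a_i$, and the last is Cauchy--Schwarz. By Steps 1 and 2, the remaining probability is $O(k^{-0.21}+k^{-0.05}k^{0.04})=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cat}}\label{app:final}

The teacher has $m(d_0+1)=O(Nk^{-0.01})$ weights, which is at most $N^{1-c}$.

\paragraph{Part (i).} The teacher interpolates $S$ and has $o(N)$ weights. A moderate width is at least $m$ and is $o(N/\log N)$. So the proof of Theorem~\ref{thm:temp} applies with $\eps=0$ and $\bar h=h^\star$.

\paragraph{Part (ii): existence.} Let $\xi_i\in\{\pm1\}^n$ be the coins of example $i$, where now $n=d_0/2$. W.h.p.\ they satisfy the hypothesis of Lemma~\ref{lem:patch}, and $|\ip{\mathbf1}{\xi_i}|\le4\sqrt{n\ln N}=o(\theta)$ for all $i$.

Split the positive examples into $O(N\ln^4N/d_0)$ sets of size at most $n/\ln^4N$. For each set, take $w$ from the lemma and let $\hat w=(w+\mathbf1)/2$. Then $|\ip{\hat w}{\xi_i}|\ge3\theta/4$ holds exactly on that set. This condition is the OR of two neurons with weights in $\{0,1\}$, which we call patching neurons. The OR of all patching neurons is a two-layer interpolator with $O(N\log^4N)$ weights.

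\paragraph{Part (ii): error.} Assume the event of Lemma~\ref{lem:amp}, and fix any interpolator of the form \eqref{eq:T}. Then $\E T^2=O(k^{1.06}\ln^3k)$.

Each of the weights $k/2$ and $k/2+\tau$ has probability at least $1/\ln k$, independently of the frame. By Markov's inequality, for all but an $o(1)$ fraction of frames, $T^2$ has mean at most $k^{1.08}$ on both slices. By Lemma~\ref{lem:junta}, for all but an $O(Kk^{-3/2})=o(1)$ fraction of frames, each neuron depends on at most $D$ pivots. So Lemma~\ref{lem:slice} applies to all but an $o(1)$ fraction of frames.

Let $f_0$ and $f_1$ be the probabilities that $T(X)>0$ given $|u|=k/2$ and given $|u|=k/2+1$. Averaging over frames gives $f_1-f_0=o(1)$. Therefore
\[
\err_0=\tfrac12f_0+\tfrac12(1-f_1)+O(1/\ln k)=\tfrac12+o(1),
\]
and $\err=\tfrac12+o(1)$. All the bounds are uniform over the interpolator.

\paragraph{Part (iii).} We have $n_0=d_0/2$, $N/d_0\ge k^{1.02}$ and $d^\star=m$. The ratio in Assumption~\ref{asm} is thus $\Omega(k^{0.01})$, which is large. Theorem~\ref{thm:temp} applies with $L^\star=2$. \qed

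\end{document}
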